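# A Sharp Transition in the Total Rank Needed by Augmented Lagrangian Methods on Spiked Tensor Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

On a primal simple semidefinite program (SDP), the augmented Lagrangian method (ALM) has low-rank subproblems once its multiplier is near a strictly complementary dual solution. We bound the cost of getting there, measured by the total rank of the primal iterates used in the multiplier updates.

Our instances are the lowest-order moment relaxations of the Gaussian spiked tensor model, with fixed order $2d+1$ and dimension $p$. Their matrix size is $n\asymp p^{d+1}$. For signal strength $\lambda\gtrsim p^{(2d+1)/4}(\log p)^{1/4}$, they are primal simple with a rank-one solution with high probability. In this range, the required total rank has a sharp transition at $\beta\asymp p^{(d+1)/2}$, the asymptotic norm of the unfolded noise.

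For $\lambda\le(1-\varepsilon)\beta$, it is $\Omega(n^{d/(d+1)}/\log n)$. This holds for all penalties and all choices of iterates, provided the constraint formulation and the initial multiplier do not depend on the noise. The logarithm disappears when $\lambda$ is polynomially smaller than $\beta$. For a standard formulation started at zero, suitably chosen iterates of total rank $O(n^{d/(d+1)})$ suffice, and $O(\varepsilon^{-2})$ suffices when $\lambda\ge(1+\varepsilon)\beta$.

## 1 Introduction

Many large SDPs have solutions of very low rank. A common way to exploit this is to run ALM [17] and write the variable of each subproblem as $X=FF^\top$ with a thin factor $F$ [2]. This combination, ALM-BM, underlies solvers such as SDPLR [2], HALLaR [15], ALORA [7] and CARDAL [11]. The work in an outer iteration grows with the width of $F$.

Ding, Lu and Yang [7] gave a local explanation of its success. Suppose the SDP is primal simple and the multiplier is close to a strictly complementary dual solution. Then the subproblem solution has the same rank as the SDP solution, and locally initialized gradient descent finds it at a linear rate. They also exhibited multipliers outside this neighborhood at which the subproblem solution has high rank.

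**Challenge: reaching the local regime.** Those examples concern exact minimizers at specially chosen multipliers. A solver need not compute such minimizers. It may cap the width, accept inexact solutions, and vary the penalty. In the experiments of [7], rank adaptation appeared to make a warm start unnecessary. This raises the following question.

> *If a primal simple SDP has a rank-one solution, can a few low-rank iterations always bring the multiplier into the local regime?*

**Our contribution.** We answer in the negative on a standard random model, and locate the point at which the obstruction appears. Let $q_{\rm loc}$ be the smallest total rank of iterates that can produce a multiplier in the local regime. The iterates may be chosen with full knowledge of the solution. The following statements hold with high probability for the spiked tensor SDP, in the range of $\lambda$ given in the abstract.

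- **A lower bound for the whole framework.** For $\lambda\le(1-\varepsilon)\beta$, we have $q_{\rm loc}\gtrsim\varepsilon^2n^{d/(d+1)}/\log n$, for any formulation and initial multiplier independent of the noise. The exponent tends to one as the tensor order grows (Theorem 1).
- **Tightness and a sharp threshold.** For the standard formulation started at zero, $q_{\rm loc}\asymp n^{d/(d+1)}$ when $\lambda$ is polynomially smaller than $\beta$. For $\lambda\ge(1+\varepsilon)\beta$, both $q_{\rm loc}$ and the rank of every exact ALM iterate are bounded (Theorem 1).
- **A plateau in the dual bound.** Multipliers of total rank $o(p^d/\log p)$ cannot certify an upper bound below $(1-o(1))\beta$ on the tensor objective (Theorem 2). When $\lambda=o(\beta)$, the zero multiplier already certifies $(1+o(1))\beta$.

Thus the local theory of [7] cannot be made global with width and outer iteration count both polylogarithmic in $n$.

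**Paper organization.** Section 2 introduces total rank and the SDP. Section 3 states the main theorem and reduces it to two results, proved in Sections 4 and 5. Appendix A contains the random matrix estimates.

### 1.1 Related work

**Rank in ALM-BM.** The closest work is [7]. Its growth analysis is extended in [5], still locally. The authors of [11] note that these guarantees give no mechanism for reaching the local regime, and they prove global guarantees near the Barvinok–Pataki rank, as does [4]. Spurious local minima below that rank are constructed in [20]. Our lower bound does not involve the landscape, and it persists if all subproblems are solved globally.

**Other lower bounds.** Frank–Wolfe methods obey a trade-off between primal accuracy and rank [10], which does not apply to a rank-one solution. Memory lower bounds are known for oracle convex optimization [12] and for streaming tensor PCA [8]. Here access to the data is unrestricted. Counting certificates against the size of the set that each one certifies is a familiar strategy; compare [1].

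**Spiked tensors.** The model is due to Montanari and Richard [14]. Hopkins, Shi and Steurer [9] showed that sum-of-squares certificates improve on unfolding and give approximate recovery at strength $p^{(2d+1)/4}(\log p)^{1/4}$. Their Cauchy–Schwarz and partial transposition argument is the main idea in our first certificate. Exactness of related relaxations was observed numerically in [16], and local stability of exact relaxations is studied in [3]. For us, exactness is a supporting step.

## 2 Preliminaries: Basic setup, total rank, and the spiked tensor SDP

### 2.1 Basic setup on SDP, ALM, and notation

Consider
$$
\min\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal AX=b,\ X\succeq0. \tag{P}
$$
Its dual maximizes $\langle b,y\rangle$ subject to $Z(y):=C-\mathcal A^*y\succeq0$. An optimal pair is *strictly complementary* if $\operatorname{rank}X_\star+\operatorname{rank}Z(y_\star)=n$. Problem (P) is *primal simple* if it has such a pair with zero duality gap and $X_\star$ is unique.

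An *exact ALM step* from $y$ with penalty $\rho>0$ minimizes
$$\langle C,X\rangle+\langle y,b-\mathcal AX\rangle+\tfrac\rho2\|\mathcal AX-b\|^2$$
over $X\succeq0$, and sets $y^+=y+\rho(b-\mathcal AX)$.

Suppose some slack $Z(y)$ is positive definite. Then a minimizer $X$ exists, $Z(y^+)X=0$, and $y^+$ maximizes $\langle b,z\rangle-\|z-y\|^2/(2\rho)$ subject to $Z(z)\succeq0$ [7, Proposition 1]. In particular, $y^+$ depends only on $y+\rho b$. For every dual optimal $y_\star$,
$$
\|y^+-y_\star\|\le\|y-y_\star\|,\qquad \langle b,y_\star-y^+\rangle\le\frac{\|y-y_\star\|^2}{2\rho}. \tag{1}
$$
The first inequality is [7, Lemma 1]. The second follows by comparing $y^+$ with $z=y_\star$.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices and linear maps. We write $\lambda_+$ for the smallest positive eigenvalue. The integer $d\ge1$ is fixed and $p$ is large. The constants $c,K,K_0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$.

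### 2.2 Total rank and dual localization

**Definition 1 (Total rank).** Given an initial multiplier $y^0$, the multipliers of total rank at most $q$ are
$$
\mathcal Y_q=\{y^0+\sigma b-\mathcal AW:\ \sigma\in\mathbb R,\ W=W^\top,\ \operatorname{rank}W\le q\}.
$$

If $y^{t+1}=y^t+\rho_t(b-\mathcal AX^{t+1})$, then $y^t\in\mathcal Y_q$ with $q=\sum_{k\le t}\operatorname{rank}X^k$. This holds however the $X^k$ and $\rho_k$ are chosen. It remains true with averaging or momentum.

**Definition 2 (Localization).** A multiplier $y$ is *localized* if $\|\mathcal A\|\,\|y-y_\star\|<\lambda_+(Z(y_\star))$ for some strictly complementary dual solution $y_\star$. We let $q_{\rm loc}$ be the least $q$ for which $\mathcal Y_q$ contains a localized multiplier.

Theorems 1 and 2 of [7] require a radius smaller by a factor of at least $40\sqrt2$. Lower bounds on $q_{\rm loc}$ therefore apply to their hypothesis.

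### 2.3 The spiked tensor SDP

Let $V_j$ be the space of symmetric tensors in $(\mathbb R^p)^{\otimes j}$, with orthogonal projector $\Pi_j$. Set
$$
n_1=\dim V_d,\quad n_2=\dim V_{d+1},\quad n=n_1+n_2,\quad D=\dim V_{2d+1},
$$
$$
\beta=\sqrt{D/n_1}\asymp p^{(d+1)/2},\qquad \nu=p^{(2d+1)/4}(\log p)^{1/4}.
$$
For a tensor $H$ of order $j$, write $H(x)=\langle H,x^{\otimes j}\rangle$. For a matrix $M:V_j\to V_i$, write $M(x)=\langle x^{\otimes i},Mx^{\otimes j}\rangle$. For $H\in V_{2d+1}$, define $\operatorname{mat}H:V_{d+1}\to V_d$ by $\langle\xi,(\operatorname{mat}H)\zeta\rangle=\langle H,\xi\otimes\zeta\rangle$. On $V_d\oplus V_{d+1}\cong\mathbb R^n$, put
$$
\operatorname{off}(M)=\begin{bmatrix}0&M\\M^\top&0\end{bmatrix},\qquad \varphi(x)=\frac1{\sqrt2}\begin{bmatrix}x^{\otimes d}\\x^{\otimes(d+1)}\end{bmatrix},\qquad L=\operatorname{span}\{\varphi(x)\varphi(x)^\top:\|x\|=1\}.
$$

The data are $T=\lambda v^{\otimes(2d+1)}+\Pi_{2d+1}G$, where $v$ is a fixed unit vector and $G$ has independent $N(0,1)$ entries. With $B=\operatorname{mat}T$ and $C=-\operatorname{off}(B)$, the SDP is
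$$
\min\ \langle C,X\rangle\quad\text{s.t.}\quad X\in L,\ \operatorname{tr}X=1,\ X\succeq0. \tag{T}
$$
Since $\varphi(x)^\top C\varphi(x)=-T(x)$, this is the order-$(d+1)$ moment relaxation of maximizing $T(x)$ on the unit sphere.

A *formulation* is any pair $(\mathcal A,b)$ with $\{X:\mathcal AX=b\}=\{X\in L:\operatorname{tr}X=1\}$. Redundant constraints and fixed preconditioners are therefore allowed. The range of $\mathcal A^*$ contains $I$ and $L^\perp$, so a positive definite slack exists.

The *standard formulation* consists of $\operatorname{tr}X=1$ and $\langle A_i,X\rangle=0$ for an orthonormal basis $(A_i)$ of $L^\perp$. There we identify $y$ with $(\tau,Y)\in\mathbb R\times L^\perp$, so that
$$
Z(y)=C+\tau I+Y,\qquad\langle b,y\rangle=-\tau,\qquad\|y\|^2=\tau^2+\|Y\|_F^2 .
$$

In any formulation, a multiplier $y$ certifies that $-\langle C,X\rangle\le u(y)$ for all feasible $X$, where
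$$
u(y)=-\langle b,y\rangle-\lambda_{\min}(Z(y)).
$$

**Lemma 1.**

1. For unit $x$, the space $L$ contains $\Delta(x)=\operatorname{diag}\big(x^{\otimes d}(x^{\otimes d})^\top,\ x^{\otimes(d+1)}(x^{\otimes(d+1)})^\top\big)$. It contains $\operatorname{off}(\operatorname{mat}H)$ for all $H\in V_{2d+1}$. For each $M\in V_{2d+2}$, viewed as a matrix on $V_{d+1}$, it contains $\operatorname{diag}(M_1,M)$ for some $M_1$.
2. If $(H_k)$ is an orthonormal basis of $V_{2d+1}$ and $M_k=\operatorname{mat}H_k$, then $\sum_kM_k^\top M_k=(D/n_2)I$ and $\sum_kM_kM_k^\top=(D/n_1)I$.
3. Let $\kappa=\prod_{i=0}^d\frac{p+2i}{p+i}$, and let $x$ be uniform on the sphere. Then $\mathbb E\,x^{\otimes j}(x^{\otimes j})^\top\succeq I/(\kappa\dim V_j)$ on $V_j$ for $j\le d+1$.

*Proof.* For item 1, add and subtract the generators of $L$ at $x$ and $-x$, and use that the $x^{\otimes j}$ span $V_j$.

The sums in item 2 are partial traces of $\Pi_{2d+1}$ and have trace $D$. They are multiples of the identity because the partial trace of $\Pi_j$ over one factor is $\frac{p+j-1}{j}\Pi_{j-1}$.

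For item 3, let $g\sim N(0,I_p)$ and $H\in V_j$. The degree-$j$ Hermite component of $H(g)$ has second moment $j!\|H\|^2$. Hence
$$j!\|H\|^2\le\mathbb EH(g)^2=\mathbb EH(x)^2\prod_{i<j}(p+2i).$$
Now use $j!\dim V_j=\prod_{i<j}(p+i)$. ∎

## 3 The total rank needed for dual localization

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,1/4)$, and let $p$ be large enough in terms of $d,\varepsilon,\gamma$. Suppose $\lambda\ge K_0\nu$. Fix a formulation of (T) and an initial multiplier $y^0$, both independent of $G$. With probability at least $1-p^{-9}$, problem (T) is primal simple with a rank-one solution, and the following holds.*

*(1) Lower bound: if $\lambda\le(1-\varepsilon)\beta$, then $q_{\rm loc}\ge c\,\varepsilon^2p^d/\log p$. If $\lambda\le p^{-\gamma}\beta$, then $q_{\rm loc}\ge c\,\gamma p^d$.*

*If the formulation is the standard one and $y^0=0$, the following also hold.*

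*(2) Matching upper bound: $q_{\rm loc}\le Kp^d$. Two updates with positive penalties and positive semidefinite iterates achieve this.*

*(3) Above the threshold: if $\lambda\ge(1+\varepsilon)\beta$, then $q_{\rm loc}\le K/\varepsilon^2$. For every penalty sequence, every exact ALM iterate has rank at most $1+K\beta^2/(\lambda-\beta)^2$.*

*(4) Exact ALM below the threshold: if $\lambda=\beta/2$ and $\rho$ is large enough, every minimizer of the first subproblem has rank between $cp^d/\log p$ and $Kp^d$.*

**Remark 1 (Consequences for ALM-BM).** Recall that $p^d\asymp n^{d/(d+1)}$. Suppose $\lambda\le p^{-\gamma}\beta$. A method of width $r$ then needs $\Omega(\gamma p^d/r)$ outer iterations to reach the local regime. If ALORA starts at width $r_0$ and adds at most $k$ columns per iteration, it needs $t(r_0+kt)\gtrsim\gamma p^d$. A better inner solver or penalty rule cannot change these bounds.

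**Remark 2 (The SDP stays regular).** On both sides of $\beta$, the solution has rank one and some optimal slack has eigenvalue gap of order $\lambda$, by Proposition 1 below. Yet exact ALM has rank at most one throughout when $\lambda$ is a large enough multiple of $\beta$, and it can have polynomial rank at $\lambda=\beta/2$.

**Remark 3 (Nature of the upper bounds).** The iterates that attain the upper bounds on $q_{\rm loc}$ use knowledge of the solution. They show that the lower bound is tight, but they are not an algorithm.

### 3.1 Proof of Theorem 1

We use three auxiliary results. The first contains the lower bound and is proved in Section 4.

**Theorem 2 (Plateau of the dual bound).** *Fix any $\lambda\ge0$, and a formulation and $y^0$ independent of $G$. Let $\kappa_p=\kappa(1+1/p)$ and $\psi(\theta)=\theta^2-1-2\log\theta$. For all $q\ge1$ and $\theta\in(0,1)$,*
$$
\mathbb P\Big(\exists\,y\in\mathcal Y_q:\ u(y)\le\theta\beta/\kappa_p\Big)\le\exp\Big(Knq\log p-\tfrac D2\psi(\theta)\Big).
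$$

The second is proved in Section 5. Let $x_\star$ maximize $T$ on the sphere, and put $\tau_\star=T(x_\star)$ and $X_\star=\varphi(x_\star)\varphi(x_\star)^\top$. Call $Y_\star\in L^\perp$ a *certificate with gap* $\mu>0$ if
$$
Z_\star:=C+\tau_\star I+Y_\star\succeq\mu(I-X_\star)\quad\text{and}\quad Z_\star X_\star=0.
$$
Such a $Z_\star$ is an optimal slack of rank $n-1$ in every formulation. Every primal solution has trace one and range in $\ker Z_\star$, so it equals $X_\star$. A certificate therefore proves primal simplicity. Let $\mathcal P$ be the orthogonal projector onto $L^\perp$.

**Proposition 1 (Two certificates).** *Suppose $\lambda\ge K_0\nu$. With probability at least $1-p^{-10}$, we have $\tau_\star=\lambda+O(\sqrt p)$ and the following.*

*(i) There are a certificate $Y_\star$ with gap $\tau_\star/2$ and a nonzero $W\succeq0$ of rank at most $3p^d$ such that*
$$\|Y_\star-\mathcal PW\|_F\lesssim p^{d/2}\tau_\star,\qquad\|\mathcal PW\|_F\lesssim p^{d/2}(\beta+\beta^2/\tau_\star).$$

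*(ii) If $\lambda\ge(1+\varepsilon)\beta$ and $p$ is large in terms of $\varepsilon$, there is a certificate with gap $(\lambda-\beta)/2$ and Frobenius norm $O(\beta)$.*

**Lemma 2.** *Use the standard formulation and suppose $\tau_\star>0$. Let $Y_\star$ be a certificate with gap $\mu$. Start at $y=(0,Y^0)$, and put $\delta=\|Y^0-Y_\star\|_F$.*

*(a) For every penalty sequence, all exact ALM iterates have rank at most $1+\delta^2/\mu^2$.*

*(b) There are $\rho>0$ and $X\succeq0$ of rank at most $1+4\delta^2/\mu^2$ such that $y+\rho(b-\mathcal AX)$ is localized.*

*Proof.* (a) Put $y_\star=(\tau_\star,Y_\star)$. We have $(0,Y^0)+\rho b=(\tau_\star,Y^0)+(\rho+\tau_\star)b$. So the first multiplier is also the result of an exact step from $(\tau_\star,Y^0)$. By (1), $\|y^t-y_\star\|\le\delta$ for all $t\ge1$.

Weak duality gives $\tau^t\ge\tau_\star$, and hence $Z(y^t)\succeq Z_\star+Y^t-Y_\star$. Suppose $X^t$ has rank $r$. Then $Z(y^t)$ vanishes on a subspace of $\varphi(x_\star)^\perp$ of dimension $r-1$. Thus $Y^t-Y_\star$ has $r-1$ eigenvalues at most $-\mu$, and $(r-1)\mu^2\le\delta^2$.

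(b) Replace $C$ by $C-\frac\mu2(I-X_\star)$. The optimal value is unchanged, and $y_\star$ remains optimal, now with gap $\mu/2$. The argument for (a) shows that one exact step for the new cost has the stated rank, and that its multiplier $z_\rho$ is bounded in $\rho$.

By (1), any limit point $\bar y$ of $z_\rho$ as $\rho\to\infty$ is optimal for the new cost. For the original cost, $\bar y$ is optimal and $Z(\bar y)\succeq\frac\mu2(I-X_\star)$. So $\bar y$ is strictly complementary, and some $z_\rho$ is localized. ∎

*Proof of Theorem 1.* Primal simplicity follows from Proposition 1(i).

*Lower bound.* Let $y\in\mathcal Y_q$ be localized near $y_\star$, and take an exact step from $y$. By (1), $\|Z(y^+)-Z(y_\star)\|<\lambda_+(Z(y_\star))$ for every $\rho$. Thus $Z(y^+)$ has nullity at most one, the iterate has rank at most one, and $y^+\in\mathcal Y_{q+1}$. For large $\rho$, (1) also gives
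$$
u(y^+)\le-\langle b,y^+\rangle\le\tau_\star+1\le\lambda+O(\sqrt p). \tag{2}
$$

If $\lambda\le(1-\varepsilon)\beta$, take $\theta=1-\varepsilon/2$. Then $\psi(\theta)\ge2(1-\theta)^2=\varepsilon^2/2$. If $\lambda\le p^{-\gamma}\beta$, take $\theta=2p^{-\gamma}$. Then $\psi(\theta)\ge\gamma\log p$.

In both cases the right side of (2) is at most $\theta\beta/\kappa_p$, since $\kappa_p=1+O(1/p)$. By Theorem 2, outside an event of probability $e^{-D\psi(\theta)/4}$, this forces
$$q+1\gtrsim \frac{D\psi(\theta)}{n\log p}\asymp\frac{p^d\psi(\theta)}{\log p}.$$

*Upper bound.* Take $W$ from Proposition 1(i). The update with iterate $W/\operatorname{tr}W$ and penalty $\operatorname{tr}W$ moves $y^0=0$ to $(0,\mathcal PW)$. Apply Lemma 2(b) with $\delta\lesssim p^{d/2}\tau_\star$ and $\mu=\tau_\star/2$.

*Above the threshold.* Apply Lemma 2 with $Y^0=0$ and the certificate of Proposition 1(ii).

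*Exact ALM at $\lambda=\beta/2$.* For large $\rho$, the first multiplier satisfies (2), and it lies in $\mathcal Y_r$ with $r=\operatorname{rank}X^1$. Theorem 2 with $\theta=3/4$ gives the lower bound on $r$. Proposition 1(i) gives $\|Y_\star\|_F\lesssim p^{d/2}\beta$, so Lemma 2(a) gives the upper bound. ∎

## 4 The plateau of the dual bound

One multiplier can certify a small bound only for tensors in an ellipsoid of small volume. We show that multipliers of low total rank supply too few ellipsoids to cover a Gaussian tensor.

We use the following bound on sign patterns [13, Theorem 6.2.1]. If $\ell\ge k\ge2$, then $\ell$ real polynomials of degree at most two in $k$ variables realize at most $(100\ell/k)^k$ patterns in $\{-,0,+\}^\ell$.

### 4.1 Proof of Theorem 2

We may assume $q\le n$. Set $\bar\tau=\theta\beta/\kappa_p$, $h=\kappa\bar\tau$ and $\eta=h/p$, so that $h+\eta=\theta\beta$.

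*What a certified bound implies.* Suppose $u(y)\le\bar\tau$. Then
$$
\tilde Z:=Z(y)+(\bar\tau+\langle b,y\rangle)I=\begin{bmatrix}Q_1&-\tilde B\\-\tilde B^\top&Q_2\end{bmatrix}\succeq0 .
$$
For unit $x$, the matrix $\varphi(x)\varphi(x)^\top$ is feasible, so $\varphi(x)^\top\tilde Z\varphi(x)=\bar\tau-T(x)$. Separating even and odd parts gives
$$
Q_1(x)+Q_2(x)=2\bar\tau,\qquad\tilde B(x)=T(x).
$$
Averaging the first identity and using Lemma 1(3), we obtain
$$
\frac{\operatorname{tr}Q_1}{n_1}+\frac{\operatorname{tr}Q_2}{n_2}\le2h. \tag{3}
$$

Let $H\in V_{2d+1}$ and $M=\operatorname{mat}H$. By linearity, the second identity gives $\langle\tilde B,M\rangle=\langle T,H\rangle$. The trace of $[\zeta I,\ M]\,\tilde Z\,[\zeta I,\ M]^\top$ is nonnegative for every real $\zeta$. Its discriminant is therefore nonpositive:
$$
\langle T,H\rangle^2\le\operatorname{tr}(Q_1)\operatorname{tr}(MQ_2M^\top). \tag{4}
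$$

*A finite family of lower blocks.* The lower right block of $C$ is zero, so $Q_2$ is an affine function of $y$ that does not depend on $T$. Every symmetric $W$ of rank at most $q$ has the form $U_1U_2^\top+U_2U_1^\top$ with $U_1,U_2\in\mathbb R^{n\times q}$. Hence, on $\mathcal Y_q$, the entries of $Q_2$ in an orthonormal basis are polynomials of degree at most two in $k=2nq+1$ variables.

Let $\mathcal Q$ be the deterministic set of those $Q_2$ that are positive semidefinite with trace at most $2hn_2$. Their entries lie in $[-2hn_2,2hn_2]$. Cover this interval by a grid of mesh $\eta/n_2$, and record the sign of each entry minus each grid point. This uses $\ell\asymp n_2^4p$ polynomials. So $\mathcal Q$ splits into at most $\exp(Knq\log p)$ classes.

Two matrices in one class differ by at most $\eta/n_2$ in each entry, and hence by at most $\eta$ in operator norm. Choose one matrix from each class and add $\eta I$. Call the resulting family $\mathcal N$. Every $Q_2\in\mathcal Q$ then has a $\hat Q\in\mathcal N$ with
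$$Q_2\preceq\hat Q\preceq Q_2+2\eta I.$$

Put $\hat h=\operatorname{tr}\hat Q/n_2\in[0,2\theta\beta]$. By (3), $\operatorname{tr}Q_1\le n_1(2\theta\beta-\hat h)$. So (4) gives, for all $H\in V_{2d+1}$,
$$
\langle T,H\rangle^2\le n_1(2\theta\beta-\hat h)\operatorname{tr}\big((\operatorname{mat}H)\,\hat Q\,(\operatorname{mat}H)^\top\big)=:\langle H,\mathcal RH\rangle. \tag{5}
$$
The operator $\mathcal R\succeq0$ depends only on $\hat Q$.

*Volume.* Condition (5) says that $T$ lies in the image of the unit ball under $\mathcal R^{1/2}$. We have
$$
\operatorname{tr}\mathcal R\overset{(a)}{=}n_1D\,\hat h(2\theta\beta-\hat h)\le n_1D\theta^2\beta^2\overset{(b)}{=}\theta^2D^2.
$$
Step $(a)$ uses Lemma 1(2), and step $(b)$ uses the definition of $\beta$. By the arithmetic–geometric mean inequality, $\det\mathcal R\le(\theta^2D)^D$. The ellipsoid therefore has volume at most that of a ball of radius $\theta\sqrt D$.

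The tensor $T$ is a translate of a standard Gaussian vector in $V_{2d+1}$. Among sets of given volume, the ball centered at its mean has the largest probability. Thus, for each $\hat Q$, condition (5) holds with probability at most
$$
\mathbb P(\chi_D^2\le\theta^2D)\le(\theta^2e^{1-\theta^2})^{D/2}=e^{-D\psi(\theta)/2}.
$$
A union bound over $\mathcal N$ completes the proof. ∎

### 4.2 Sensitivity of the assumptions in Theorem 2

**The level $\beta$ is sharp.** The zero multiplier has $u(0)=\|B\|$. By Lemma 3 below, this is at most $\lambda+(1+o(1))\beta$ with high probability.

**The initial multiplier.** Some restriction on $y^0$ is necessary, since one could take $y^0=y_\star$. The usual data-dependent choice, which minimizes $\|C-\mathcal A^*y\|_F$, does not help. Indeed, $C\in L$ and $\operatorname{tr}C=0$, so $\mathcal AC=0$ and the least-squares multiplier is zero.

**Other multiplier methods.** The conditional gradient method [21] and the spectral bundle method [6] are suggested in [7] as warm starts. Their multipliers have total rank at most the number of eigenvectors computed, plus the rank of the initial iterate. They treat the trace constraint separately, but its multiplier does not affect $u(y)$. Theorem 2 therefore applies to them.

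The same proof bounds the probability by $|\mathcal Y|e^{-D\psi(\theta)/2}$ for any fixed finite set $\mathcal Y$ of multipliers. So any rule that computes the multiplier from stored factors and penalties alone needs $\Omega(D\psi(\theta))$ bits of them.

**What is not claimed.** The theorem concerns multipliers, and a method may approximate $x_\star$ long before it certifies it. The bound on total rank does not cover methods that optimize a dense dual variable directly, or iterate-dependent preconditioners as in [18]. A stopping rule that divides dual infeasibility by $\|C\|_F$ may also accept a multiplier on the plateau if its tolerance is loose.

## 5 Primal simplicity and the two certificates

We first describe the noise estimates. For $\alpha\in[p]^d$, let $g_\alpha=\Pi_{d+1}G(\alpha,\cdot)$. These are independent standard Gaussian vectors in $V_{d+1}$. Let $\hat G:V_{d+1}\to(\mathbb R^p)^{\otimes d}$ have rows $g_\alpha$, and put $S=\hat G^\top\hat G$. Then $\mathbb ES=p^dI$ and $\langle z^{\otimes d},\hat Gz^{\otimes(d+1)}\rangle=G(z)$.

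View a symmetric matrix $M$ on $V_{d+1}$ as a tensor of order $2d+2$, and let $\operatorname{Sym}M=\Pi_{2d+2}M$. Let $\Gamma_iM$ be obtained by exchanging the first $i$ row indices with the first $i$ column indices and compressing to $V_{d+1}$.

Group the permutations of the $2d+2$ indices by how many row indices they move to the column side. This gives $\operatorname{Sym}=\sum_{i=0}^{d+1}\pi_i\Gamma_i$ with $\pi_i=\binom{d+1}i^2/\binom{2d+2}{d+1}$. Since $\Gamma_0=\Gamma_{d+1}=\operatorname{Id}$,
$$
\operatorname{Id}-\operatorname{Sym}=\omega(\operatorname{Id}-\Gamma),\qquad\omega=1-2\pi_0>0, \tag{6}
$$
where $\Gamma$ is a convex combination of $\Gamma_1,\dots,\Gamma_d$.

**Lemma 3.** *With probability at least $1-p^{-10}$, the following hold.*

1. *Let $0\le i\le i'$ with $i+i'\le2d$, and let $x$ be any unit vector. Contract $\Pi_{2d+1}G$ with $x$ in $2d+1-i-i'$ slots. The $p^i\times p^{i'}$ flattening of the result has norm $O(p^{\max(i',1)/2})$.*
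2. *$\|\hat G\|\lesssim\beta$ and $\|\operatorname{mat}\Pi_{2d+1}G\|\le\beta+O(\sqrt{p^d\log p})$.*
3. *$\|\Gamma(S-p^dI)\|\lesssim\nu^2$.*

The proof is in Appendix A.

### 5.1 Proof of Proposition 1

We work on the event of Lemma 3.

*Expansion at the maximizer.* Lemma 3(1) gives $|G(x)|\lesssim\sqrt p$ on the sphere. Hence $\tau_\star=\lambda+O(\sqrt p)$ and $\lambda\langle v,x_\star\rangle^{2d+1}\ge\lambda-O(\sqrt p)$. With $J=I-x_\star x_\star^\top$ and $w=Jv$, it follows that
$$
\lambda\|w\|^2=\lambda(1-\langle v,x_\star\rangle^2)\lesssim\sqrt p. \tag{7}
$$

Write $x=sx_\star+z$ with $z=Jx$. Let $T_j$ be obtained from $T$ by contracting $2d+1-j$ slots with $x_\star$ and applying $J$ to the other $j$. Optimality of $x_\star$ gives $T_1=0$, so
$$
T(x)=\tau_\star s^{2d+1}+\sum_{j=2}^{2d+1}\tbinom{2d+1}{j}s^{2d+1-j}T_j(z). \tag{8}
$$

Put $a_1=x_\star^{\otimes d}$ and $a_2=x_\star^{\otimes(d+1)}$. For $1\le i\le l$, let $E_{l,i}=J^{\otimes i}\otimes(x_\star^\top)^{\otimes(l-i)}$, restricted to $V_l$. This map has norm at most one and sends $x^{\otimes l}$ to $s^{l-i}z^{\otimes i}$.

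For $2\le j\le2d$, set $i=\lfloor j/2\rfloor$ and $i'=\lceil j/2\rceil$. Let $[T_j]$ be the $p^i\times p^{i'}$ flattening of $T_j$, and define $N_j=E_{d,i}^\top[T_j]E_{d+1,i'}$. Then
$$
N_j(x)=s^{2d+1-j}T_j(z),\qquad N_ja_2=0,\qquad N_j^\top a_1=0.
$$
The signal contributes at most $\lambda\|w\|^2$ to the norm of $T_j$. So (7) and Lemma 3(1) give
$$
\|N_j\|\lesssim p^{d/2},\qquad\|N_j\|_F\le\|T_j\|\lesssim p^{j/2}. \tag{9}
$$
We will also use
$$
I-\operatorname{off}(a_1a_2^\top)\succeq I-X_\star,\qquad\big(I-\operatorname{off}(a_1a_2^\top)\big)X_\star=0. \tag{10}
$$

*The first certificate.* Let $J_1=J^{\otimes d}$ and $J_2=J^{\otimes(d+1)}$, and define
$$
N=\sum_{j=2}^{2d}\tbinom{2d+1}{j}N_j+\lambda w^{\otimes d}(w^{\otimes(d+1)})^\top,\qquad B_0=\Pi_dJ_1\hat GJ_2,\qquad B_1=\tau_\star a_1a_2^\top+N+B_0.
$$
Then $\|N\|\lesssim p^{d/2}$ and $B_0(x)=G(z)$. By (8), $B_1(x)=T(x)$. Next, set
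$$
Q_\star=\frac8{\tau_\star}J_2\big[(\operatorname{Id}-\Gamma)(S-p^dI)\big]J_2=\frac8{\omega\tau_\star}(\operatorname{Id}-\operatorname{Sym})\big(J_2SJ_2-p^dJ_2\big).
$$
The two expressions agree by (6), because $J^{\otimes(2d+2)}$ commutes with permutations of the indices. The second shows that $Q_\star(x)=0$ for all $x$. Therefore
$$
Y_\star=\operatorname{off}(B-B_1)+\operatorname{diag}(0,Q_\star)\in L^\perp,\qquad Z_\star=\tau_\star I-\operatorname{off}(B_1)+\operatorname{diag}(0,Q_\star).
$$

The matrices $\operatorname{off}(N)$, $\operatorname{off}(B_0)$ and $\operatorname{diag}(0,Q_\star)$ annihilate $\varphi(x_\star)$. So $Z_\star X_\star=0$ by (10). For a unit vector $\xi=(\xi_1,\xi_2)\perp\varphi(x_\star)$,
$$
\begin{aligned}
\xi^\top Z_\star\xi&\overset{(a)}{\ge}\tau_\star-\|N\|-2\|\hat GJ_2\xi_2\|+\frac8{\tau_\star}\|\hat GJ_2\xi_2\|^2-\frac{O(\nu^2)}{\tau_\star}\\
&\overset{(b)}{\ge}\frac78\tau_\star-\|N\|-\frac{O(\nu^2)}{\tau_\star}\ \overset{(c)}{\ge}\ \frac{\tau_\star}2.
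\end{aligned}
$$
Step $(a)$ uses (10), Lemma 3(3) and $p^d\le\nu^2$. Step $(b)$ minimizes the quadratic in $\|\hat GJ_2\xi_2\|$. Step $(c)$ holds for $K_0$ large enough. Thus $Y_\star$ has gap $\tau_\star/2$.

*The low-rank matrix $W$.* Put $W_2=\frac8{\omega\tau_\star}J_2SJ_2\succeq0$, which has rank at most $p^d$. By Lemma 1(1), choose $W_1$ with $\operatorname{diag}(W_1,\operatorname{Sym}W_2)\in L$. Choose unit vectors $x_1,\dots,x_{n_1}$ such that the $x_k^{\otimes d}$ form a basis of $V_d$. Define
$$
W=\begin{bmatrix}W_1&-B_0\\-B_0^\top&W_2\end{bmatrix}+\Lambda\sum_{k=1}^{n_1}\Delta(x_k).
$$
The range of $B_0^\top$ lies in that of $W_2$, and the upper block of $\sum_k\Delta(x_k)$ is positive definite. By the Schur complement criterion, $W$ is nonzero and positive semidefinite for large $\Lambda$. Its first block row has rank at most $n_1$, and its second has rank at most $p^d+n_1$. So $\operatorname{rank}W\le3p^d$.

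Modulo $L$, we have $W\equiv-\operatorname{off}(B_0)+\operatorname{diag}(0,W_2-\operatorname{Sym}W_2)$. By Lemma 3(2),
$$\|\mathcal PW\|_F\le\sqrt2\|B_0\|_F+\|W_2\|_F\lesssim p^{d/2}(\beta+\beta^2/\tau_\star).$$
Since $\operatorname{off}(B)\in L$, we also have
$$
Y_\star-W\equiv-\operatorname{off}(\tau_\star a_1a_2^\top+N)-\frac{8p^d}{\omega\tau_\star}\operatorname{diag}(0,J_2-\operatorname{Sym}J_2)\pmod L.
$$
The right side has Frobenius norm $O(\tau_\star+\sqrt{n_1}\|N\|+p^d\sqrt{n_2}/\tau_\star)$. This is $O(p^{d/2}\tau_\star)$, because $\tau_\star^2\gtrsim p^{d+1/2}$. As $Y_\star-\mathcal PW=\mathcal P(Y_\star-W)$, part (i) follows.

*The second certificate.* Decompose
$$
B=\tau_\star a_1a_2^\top+e_1a_2^\top+a_1e_2^\top+B^\perp,
$$
where $e_1=Ba_2-\tau_\star a_1$, $e_2=B^\top a_1-\tau_\star a_2$ and $B^\perp=(I-a_1a_1^\top)B(I-a_2a_2^\top)$. Expanding as in (8) gives
$$
e_1(x)=\sum_{j=2}^d\tbinom djs^{d-j}T_j(z),\qquad e_2(x)=\sum_{j=2}^{d+1}\tbinom{d+1}js^{d+1-j}T_j(z).
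$$
Thus $e_1$ and $e_2$ are symmetrizations of the corresponding sums of tensor products of $T_j$ with powers of $x_\star$. By (9), both have norm $O(\beta)$.

Since $d+1\le2d$, we may define
$$
N'=\sum_{j=2}^{d+1}\Big[\tbinom dj+\tbinom{d+1}j\Big]N_j,\qquad B_2=\tau_\star a_1a_2^\top+N'+B^\perp.
$$
Then $N'(x)=s^{d+1}e_1(x)+s^de_2(x)$, so $B_2(x)=T(x)$. Hence $Y_\star=\operatorname{off}(B-B_2)$ lies in $L^\perp$. By (9), it has Frobenius norm $O(\beta)$.

Its slack is $\tau_\star I-\operatorname{off}(B_2)$. By (10), this annihilates $X_\star$ and has gap at least $\tau_\star-\|N'\|-\|B^\perp\|$.

For $l\in\{d,d+1\}$, the component of $v^{\otimes l}$ orthogonal to $x_\star^{\otimes l}$ has squared norm $1-\langle v,x_\star\rangle^{2l}\le l\|w\|^2$. By (7), the signal therefore contributes $O(\sqrt p)$ to $\|B^\perp\|$. Lemma 3(2) and (9) now show that the gap is at least $\lambda-\beta-O(\sqrt{p^d\log p})$. For $\lambda\ge(1+\varepsilon)\beta$ and large $p$, this exceeds $(\lambda-\beta)/2$. ∎

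## 6 Conclusions

Primal simplicity and a rank-one solution make the ALM subproblems easy near a strictly complementary multiplier, but they do not make that neighborhood cheap to reach. On the spiked tensor SDP below the unfolding threshold, multiplier updates from a noise-independent start need total rank $n^{d/(d+1)}$, up to a logarithm, even with ideal iterates. For the standard formulation started at zero, this order is attained, and it drops to a constant above the threshold. We do not know whether the logarithmic gap at $\lambda\asymp\beta$ can be closed.

## Appendix A: Proof of Lemma 3

*A net bound.* Let $f$ be a random multilinear form in $l\le2d+2$ vectors, each of dimension at most $k$. Suppose its value at any fixed unit vectors is a centered Gaussian of variance at most one. Take a $1/(2l)$-net of each sphere, of size at most $(1+4l)^k$. The supremum of $|f|$ is at most twice its maximum over the nets. It is therefore $O(\sqrt k)$ except with probability $e^{-k}$.

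Treating each contracted slot as a separate vector gives item 1. The same bound gives $\|\hat G\|\lesssim\beta$.

*The unfolded noise.* Fix a unit $\xi\in V_d$. The quantity $\|(\operatorname{mat}\Pi_{2d+1}G)^\top\xi\|$ is a 1-Lipschitz function of $G$. By Lemma 1(2), its second moment is $\beta^2$. Apply Gaussian concentration on a $1/p$-net of the unit sphere of $V_d$, of size at most $(3p)^{n_1}$. This gives
$$\|\operatorname{mat}\Pi_{2d+1}G\|\le\frac{\beta+O(\sqrt{n_1\log p})}{1-1/p}$$
except with probability $e^{-p}$, which proves item 2.

*The partial transposes.* It suffices to treat each $\Gamma_i$ with $1\le i\le d$. Put $j=d+1-i$ and $k=\max(i,j)\le d$. Let $M_\alpha$ be the $p^i\times p^j$ flattening of $g_\alpha$.

Exchanging $i$ indices in $g_\alpha g_\alpha^\top$ gives the self-adjoint operator $R_\alpha:U\mapsto M_\alpha U^\top M_\alpha$ on $p^i\times p^j$ matrices. The matrix $\Gamma_i(S-p^dI)$ is a compression of $\sum_\alpha(R_\alpha-\mathbb ER_\alpha)$.

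By the net bound, $\|M_\alpha\|^2\le Kp^k$ except with probability $e^{-p}$. Let $R'_\alpha$ equal $R_\alpha$ on this event and zero otherwise. Then $\|R'_\alpha\|\le Kp^d$, and for large $p$,
$$\|\mathbb ER_\alpha-\mathbb ER'_\alpha\|\le(\mathbb E\|g_\alpha\|^4)^{1/2}e^{-p/2}\le1.$$
Since the covariance of $g_\alpha$ is at most the identity,
$$\mathbb E\|M_\alpha U^\top\|_F^2\le p^i\|U\|_F^2,\qquad\mathbb E\|U^\top M_\alpha\|_F^2\le p^j\|U\|_F^2.$$
Using the smaller of these bounds,
$$
\mathbb E\|R'_\alpha U\|_F^2\le Kp^k\,p^{\min(i,j)}\|U\|_F^2=Kp^{d+1}\|U\|_F^2.
$$

We apply the matrix Bernstein inequality [19, Theorem 1.4]. For independent centered symmetric matrices $\Xi_\alpha$ of size $m'$, with $\|\Xi_\alpha\|\le\Lambda$ and $\|\sum_\alpha\mathbb E\Xi_\alpha^2\|\le\sigma^2$, it states
$$\mathbb P\Big(\Big\|\sum_\alpha\Xi_\alpha\Big\|\ge t\Big)\le2m'\exp\Big(-\frac{t^2}{2\sigma^2+2\Lambda t/3}\Big).$$
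Take $\Xi_\alpha=R'_\alpha-\mathbb ER'_\alpha$. Then $m'=p^{d+1}$, $\Lambda\lesssim p^d$ and $\sigma^2\lesssim p^{2d+1}$. The sum has norm $O(p^{d+1/2}\sqrt{\log p})=O(\nu^2)$ except with probability $p^{-11}$.

Removing the truncation changes the mean by at most $p^d$ and adds at most $p^de^{-p}$ to the failure probability. A union bound over all the events above completes the proof. ∎
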